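\documentclass[10pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Bin}{Bin}

\title{BlindSpot: Optimal Almost Sure Convergence\\ Against Partially Informed Byzantine Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Byzantine workers that change identity in every round can hide in the noise of honest stochastic gradients. We determine the smallest limiting gradient norm that a server can guarantee almost surely when, in each round, an adversary inspects $k$ of the $n$ gradients and overwrites $f<n/2$ of those. For nonconvex losses with noise $\sigma$ and heterogeneity $\Delta$, its square is, up to absolute constants and in every dimension,
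\[
\min\Big\{\frac{k}{n-2k}\,\Delta^2,\ \frac{f}{n-2f}\Big(\Delta^2+\frac fn\,\sigma^2\Big)\Big\},
\]
where the first term is omitted if $k\ge n/2$. In particular, with noisy iid data the gradient can be driven to zero almost surely if and only if the adversary inspects fewer than half of the workers. For $k=f$ the square equals exactly $8f\Delta^2/(n-2f)$, whatever the noise. These results correct and strengthen the convergence theorem of MixTailor \citep{MixTailor}, and they improve on the error of order $\frac{f}{n-2f}(\sigma^2+\Delta^2)$ left by the best existing methods for changing Byzantine workers. Our guarantees are asymptotic, and we do not claim computational efficiency.
\end{abstract}

\section{Introduction}

Large models are trained by many workers, which send stochastic gradients to a server. Some of these workers may be Byzantine and send arbitrary vectors. Robust aggregation rules such as Krum limit their influence in a single round \citep{Krum}. However, an attacker that knows the rule and the honest gradients can tailor its messages so that small errors accumulate \citep{Fang,Xie}.

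\citet{MixTailor} responded with MixTailor, which withholds information from the attacker by drawing the rule at random. Their model lets the Byzantine indices change between rounds, and it includes attackers that see only some of the honest gradients. Their main theorem states that, for non-iid data and a nonconvex loss $F$, a generalized Krum rule achieves $\nabla F(\w_t)\to0$ almost surely. As stated, this conclusion is too strong (Proposition~\ref{prop:counter}).

This leaves the question of what can be guaranteed almost surely. If the Byzantine set is fixed, momentum removes the effect of noise \citep{History}. If it changes in every round, existing methods leave a squared gradient norm of order $\frac{f}{n-2f}(\sigma^2+\Delta^2)$, and exact convergence is commonly regarded as impossible even for iid data \citep{History,Dorfman}.

In this paper, we show that the answer depends on how many of the current gradients the adversary sees. The reason is easiest to explain for iid scalar gradients with mean $\mu$. Let $Y_1,\dots,Y_n$ be the received values, assumed bounded for now. If the adversary inspects $k$ workers, the remaining $n-k$ values are independent of everything it does. Hence the monic polynomial
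\[
z\mapsto \E\prod_{i=1}^n(z-Y_i)
\]
is divisible by $(z-\mu)^{n-k}$, however the inspected set moves. A polynomial of degree $n$ has at most one root of multiplicity above $n/2$, so $\mu$ is identifiable when $k<n/2$. Our scheme, BlindSpot, extends this observation to non-iid workers with only a variance bound.

\subsection{Summary of contributions}
\begin{itemize}
\item For $k<n/2$, we remove the noise from the limiting error, even if the Byzantine set changes in every round. With iid data this gives $\nabla F(\w_t)\to0$ almost surely. The threshold $n/2$ is sharp.
\item For all $f\le k\le n$ with $f<n/2$, and for workers with different gradient distributions, we determine the optimal almost sure guarantee up to an absolute constant. We obtain the exact constant when $k=f$, and also when $k<n/2$ and the noise is large.
\item Our upper bounds need only directional second moments. They need no higher moments, no angle condition on $\nabla F$, and no lower bound on $\|\nabla F\|$. Our lower bounds cover all servers, including those with memory and secret randomness.
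\end{itemize}

\subsection{Related work}

\noindent\textbf{Robust aggregation and Byzantine resilience.}
\citet{NNM} measure a rule by a coefficient $\kappa$ and show that $\kappa\ge f/(n-2f)$. Sharper coefficients for particular rules were found by \citet{Bareilles} and \citet{Gaucher}. SGD with such a rule has a time-averaged expected squared gradient norm of order $\kappa(\sigma^2+\Delta^2)$. \citet{Ruan} prove that this is tight for that class of algorithms, and that momentum reduces it to order $\kappa\Delta^2$ when the Byzantine set is fixed. An error of order $(f/n)\Delta^2$ is unavoidable \citep{Bucketing}. The noiseless pair of instances in our lower bound is a variant of that standard construction.

\smallskip\noindent\textbf{Changing Byzantine workers.}
\citet{Data} allow the participating workers to vary and obtain a nonvanishing noise term. \citet{Dorfman} obtain convergence for iid data with bounded noise when the number of identity changes is sublinear. \citet{History} prove a lower bound of order $(f/n)\sigma^2$ that applies to changing identities. It assumes $f\ge4(1+\log t)$, where $t$ is the number of rounds, and so it does not govern the limit $t\to\infty$ studied here.

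\smallskip\noindent\textbf{Robust mean estimation.}
If an $\epsilon$ fraction of a sample is corrupted, the optimal error under a variance bound is of order $\sigma\sqrt\epsilon$ \citep{Lugosi}. We can do better because the adversary's budget holds separately in each round. We use the resilience of sets with bounded variance \citep{Resilience}. Products of centered variables, of which at least one is known to be valid, also serve as moment conditions in estimation with invalid instruments \citep{Sun}.

\smallskip\noindent\textbf{Stochastic approximation.}
\citet{Tadic} study the almost sure behavior of SGD with a persistent bias. Our update uses a dead zone, as in adaptive control \citep{Peterson}. Its analysis uses an excursion argument in the style of \citet{Bertsekas}.

\smallskip
{\it\textbf{Notation:} The norm $\|\cdot\|$ is Euclidean, $[n]=\{1,\dots,n\}$, and $x_+=\max\{x,0\}$. The map $\clip_M$ projects onto $[-M,M]$. For $\theta\in\R^n$, we write $\bar\theta=\frac1n\sum_i\theta_i$ and $\sd(\theta)^2=\frac1n\sum_i(\theta_i-\bar\theta)^2$.}

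\section{Gradient aggregation and partially informed adversaries}

The objective is $F=\frac1n\sum_{i=1}^nF_i$ on $\R^d$. In round $t$ the server broadcasts $\w_t$. Worker $i$ then draws a fresh stochastic gradient $V_i(\w_t)$ with mean $\nabla F_i(\w_t)$, from a law that depends only on $i$ and $\w_t$. Given the past, the $n$ draws are independent.

\begin{assumption}\label{as:var}
For every $\w$, every unit vector $\vv$, and every $i\in[n]$,
\[
\operatorname{Var}\big(\vv^\top V_i(\w)\big)\le\sigma^2,\qquad
\frac1n\sum_{l=1}^n\big(\vv^\top(\nabla F_l(\w)-\nabla F(\w))\big)^2\le\Delta^2 .
\]
\end{assumption}

\begin{assumption}\label{as:smooth}
$F$ is bounded below and $\nabla F$ is Lipschitz.
\end{assumption}

The usual bounds on squared Euclidean norms imply Assumption~\ref{as:var}, and they can be $d$ times larger. We assume $\sigma+\Delta>0$, since otherwise a majority vote returns $\nabla F$.

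\subsection{Partially informed adversary}
Fix integers $1\le f<n/2$ and $f\le k\le n$. An \emph{$(f,k)$-adversary} knows all local data, the server's algorithm, and the whole past. In each round it inspects at most $k$ of the current gradients, choosing each one after seeing the previous ones. It then overwrites at most $f$ of the inspected gradients with arbitrary vectors. Both sets may change in every round.

The case $k=n$ is a fully informed adversary. In the case $k=f$, the Byzantine workers can compute $\nabla F(\w_t)$ exactly, but they must send without seeing the current honest messages.

Our upper bounds also apply when the Byzantine set is fixed and $F$ is the average of the honest losses. For that model, assign $F_i=F$ and $V_i=\nabla F$ to each Byzantine worker.

\subsection{Knowledge of the server}
The server knows $n,f,k,\sigma,\Delta$ and the sender of each message. It does not know the Lipschitz constant. A \emph{server strategy} is any rule, possibly randomized, that chooses $\w_t$ from the messages received so far.

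\begin{definition}
The optimal limiting norm $R^\star$ is the infimum of all $r\ge0$ for which some server strategy achieves
\[
\limsup_{t\to\infty}\|\nabla F(\w_t)\|\le r\quad\text{almost surely}
\]
on every instance satisfying Assumptions~\ref{as:var} and~\ref{as:smooth}, against every $(f,k)$-adversary.
\end{definition}

We express our results in terms of
\begin{equation}\label{eq:radii}
b_m=\begin{cases}\Delta\sqrt{\dfrac{2m}{n-2m}},&2m<n,\\[2mm] +\infty,&2m\ge n,\end{cases}
\qquad\quad
\rho=\sqrt{\frac f{n-2f}\Big(\Delta^2+\frac fn\sigma^2\Big)} .
\end{equation}

\section{Mixed directional aggregation}

BlindSpot mixes one-dimensional rules, one for each direction. Fix a model $\w$ and a unit vector $\vv$, and broadcast $\w$ for $2N$ rounds, where $N\ge2$. Put $\mu_i=\vv^\top\nabla F_i(\w)$. The quantity to estimate is $\mu=\vv^\top\nabla F(\w)$.

The server projects all messages onto $\vv$. Let $c$ be a median of the $nN$ numbers from the first $N$ rounds. Index the other rounds by $s\in[N]$. Let $X_{i,s}$ be the projected gradient of worker $i$ before the attack, and let $Y_{i,s}$ be the value received. We write $X_i$ for a generic copy of $X_{i,s}$.

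\smallskip\noindent\textbf{Product test, for $k<n/2$.} Set
\[
\zeta=2^{k+2}\sqrt{\frac{\log N}N},\quad \xi=(2^{3k+1}\zeta)^{\frac1{2k+1}},\quad M=\xi^{-1/2},\quad
Z_{i,s}=\clip_1\Big(\frac{Y_{i,s}-c}M\Big).
\]
A vector $\theta\in[-1,1]^n$ \emph{passes} if $M\sd(\theta)\le\Delta+\sigma^2/M$ and
\begin{equation}\label{eq:test}
\Big|\frac1N\sum_{s=1}^N\ \prod_{i\in S}(Z_{i,s}-\theta_i)\prod_{i\in S'}Z_{i,s}\Big|\le\zeta
\end{equation}
for all disjoint $S,S'\subseteq[n]$ with $|S|=k+1$ and $|S'|\le k$. The estimate $\hat\mu$ is the midpoint of the smallest and largest values of $c+M\bar\theta$ over passing vectors. If no vector passes, $\hat\mu=c$. The \emph{radius} of this rule is
\[
r_N=b_k+\big(1+(1+\sqrt n)\sigma^2\big)/M .
\]

\smallskip\noindent\textbf{Tilted counts, for any $k$.} Set $\epsilon=f/n$ and $\tau=\rho/\epsilon$. For $x\in\R$ and $a\ge1$, let $\hat p(x,a)$ be the minimum of $\bar q$ over all $q\in[0,\infty)^n$ such that
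\begin{equation}\label{eq:tilt}
\prod_{i\in S}(1+aq_i)\ \ge\ \frac1N\sum_{s=1}^N(1+a)^{\#\{i\in S:\,Y_{i,s}>x\}-f}
\qquad\text{for all }S\subseteq[n].
\end{equation}
The vector of ones is always feasible. Imposing the constraint on every subset is what lets us handle workers with different distributions. Define
\[
T_+=2\tau\int_1^n\hat p\big(c+2\tau(1+y),\,y^2\big)\,dy,
\]
and define $T_-$ in the same way from $-Y_{i,s}$ and $-c$. The estimate is
\[
\hat\mu=c+\frac1{nN}\sum_{i,s}\clip_{4\tau}(Y_{i,s}-c)+T_+-T_- ,
\]
and the radius of this rule is $r_N=29\rho$.

\smallskip\noindent\textbf{Training.} BlindSpot uses the product test if $b_k\le29\rho$, and tilted counts otherwise. Fix $\lambda\in(0,1]$ and positive learning rates with $\eta_j\to0$ and $\sum_j\eta_j=\infty$. Epoch $j\ge1$ starts from a model $\x_j$ and has three steps.
\begin{enumerate}
\item With probability $\lambda$, draw $\vv_j$ uniformly from the unit sphere. Otherwise let $\vv_j$ be any unit vector computed from the past, such as the normalized output of a MixTailor pool.
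\item Broadcast $\x_j$ for $2N$ rounds, with $N=j+1$, and compute the estimate $\hat\mu^{(j)}$ in direction $\vv_j$.
\item Set $\x_{j+1}=\x_j-\eta_j\alpha_j\vv_j$, where $\alpha_j=\min\{1,(\hat\mu^{(j)}-r_N)_+\}$.
\end{enumerate}
Thus the server moves only when the estimated slope exceeds its possible error. Appendix~\ref{app:cost} discusses the cost.

\section{Theoretical guarantees}

We begin by showing that the earlier convergence statement needs a correction.

\begin{proposition}\label{prop:counter}
There is an instance with $n=5$, $f=1$ and $d=1$ that satisfies all hypotheses of \citet[Theorem~3]{MixTailor}, and on which generalized Krum gives $F'(w_t)\to1$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:counter}. \end{proof}

In the next two theorems, $N_0$ depends only on $n,f,k,\sigma,\Delta$. The bounds hold for all $\w$ and $\vv$, conditionally on any earlier history.

\subsection{Fewer than half of the gradients inspected}

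\begin{theorem}\label{thm:product}
Let $k<n/2$ and $N\ge N_0$. Under Assumption~\ref{as:var} and against any $(f,k)$-adversary, the product test satisfies
\[
|\hat\mu-\mu|\le r_N=b_k+O\big((\log N/N)^{1/(8k+4)}\big)
\]
with probability at least $1-3^{n+1}N^{-2}$. The implied constant depends only on $n$ and $\sigma$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:product}. \end{proof}

The proof shows that any two passing vectors nearly agree outside $2k$ coordinates. This is the ambiguity that $k$ \emph{fixed} Byzantine workers would create with \emph{noiseless} gradients.

\subsection{Fully informed adversary in the non-iid setting}

\begin{theorem}\label{thm:tilt}
Let $N\ge N_0$. Under Assumption~\ref{as:var} and against any $(f,n)$-adversary, tilted counts satisfy $|\hat\mu-\mu|\le29\rho$ with probability at least $1-N^{-2}$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:tilt}. \end{proof}

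\begin{remark}
The one-round bound on the squared bias in \citet[Theorem~2]{MixTailor} is at least $10\sigma^2+10(n-f)\Delta^2$. The best rules in the framework of \citet{NNM} give order $\frac f{n-2f}(\sigma^2+\Delta^2)$. By combining rounds, Theorem~\ref{thm:tilt} multiplies the noise term by a further factor $f/n$, and Theorem~\ref{thm:product} removes it.
\end{remark}

\subsection{Almost sure convergence}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:var} and~\ref{as:smooth} and against any $(f,k)$-adversary, the models broadcast by BlindSpot satisfy
\[
\limsup_{t\to\infty}\|\nabla F(\w_t)\|\le2\min\{b_k,\,29\rho\}\qquad\text{almost surely.}
\]
In particular, if $\Delta=0$ and $k<n/2$, then $\nabla F(\w_t)\to0$ almost surely.
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\begin{remark}
Proposition~1 of \citet{MixTailor} requires the compromised rules to form a small enough fraction of the pool. Theorem~\ref{thm:main} holds even if all the rules that propose directions in Step~1 are compromised. Appendix~\ref{app:main} also extends it to coercive losses with locally Lipschitz gradients.
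\end{remark}

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
In every dimension, $R^\star\ge2\max\big\{b_f,\ \min\{b_k,\rho/3\}\big\}$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} together give the following characterization.

\begin{corollary}
Let $1\le f<n/2$, $f\le k\le n$ and $\sigma+\Delta>0$.
\begin{enumerate}
\item $\frac23\min\{b_k,\rho\}\le R^\star\le58\min\{b_k,\rho\}$.
\item Almost sure convergence of $\nabla F(\w_t)$ to zero can be guaranteed if and only if $\Delta=0$ and $k<n/2$.
\item If $k=f$, or if $b_k\le\rho/3$, then $(R^\star)^2=\dfrac{8k}{n-2k}\,\Delta^2$, and BlindSpot attains this value.
\end{enumerate}
\end{corollary}

\begin{remark}
A two-point argument with quadratic losses gives half of the bound in Theorem~\ref{thm:lower}, and it applies to any sequence of outputs. The remaining factor of two concerns the broadcast models. A server that aims below $R^\star$ must keep exploring, and on some instance it then meets large gradients infinitely often (Lemma~\ref{lem:explore}).
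\end{remark}

\section{Conclusions and future work}

We have characterized almost sure convergence against changing Byzantine workers in terms of what the adversary sees. Hiding a majority of the current gradients removes the effect of noise altogether. Hiding the aggregation rule can improve the worst-case limit by at most a constant factor, because BlindSpot does not need its direction to be secret once drawn.

Our study is theoretical. It remains open to find the exact constant for all $k$, the optimal rate in Theorem~\ref{thm:product}, and efficient rules with the same guarantees. Protocols in which workers keep state between rounds are outside our model.

\appendix
\section{Appendix}

\subsection{Computational complexity}\label{app:cost}
Projecting the messages costs $O(nd)$ operations per round, and both estimates then work with scalars. However, the product test involves up to $3^n$ polynomial constraints, and \eqref{eq:tilt} is a convex program with $2^n$ constraints. Drawing a useful direction uniformly can take a number of epochs exponential in $d$. Some exponential cost is unavoidable: by the lower bound of \citet{History}, going below order $(f/n)\sigma^2$ takes $e^{\Omega(f)}$ rounds.

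\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
Let $h(w)=Aw/\sqrt{1+w^2}$ with $A\ge2$. Three good workers send $h(w)$, the fourth sends $h(w)+4$, and the Byzantine worker sends $h(w)$. The good gradients average to $F'$, where $F(w)=A\sqrt{1+w^2}+w$. We give the Byzantine worker the local loss $F$, so that $F$ is also the average of all five losses.

The function $F$ is smooth and nonnegative, all gradients are bounded, and $n>2f+2$. The noise is zero and the squared heterogeneity of the good workers is $3$. So the bias constant $\tilde C=C_1+C_2\Lambda$ of the cited theorem does not depend on $A$. The four equal messages have Krum score zero in every norm, so the output is $U=h(w)$.

The remaining hypotheses concern a region $w^2\ge R$. On it, they require $\inf U^2+\inf(F')^2-\tilde C\ge\beta>0$, and they require the angle between $w$ and $F'(w)$ to be at most some
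\[
\theta<\frac\pi2-\sup\arccos\frac{\beta}{2|U||F'|}.
\]
For $|w|\ge1$, both $U$ and $F'$ have the sign of $w$, and their absolute values lie in $[A/\sqrt2-1,A+1]$. Thus $R=\beta=1$ and $\theta=0$ work for large $A$.

Finally, $w_{t+1}=w_t\big(1-A\eta_t/\sqrt{1+w_t^2}\big)$ with $\eta_t\to0$ and $\sum_t\eta_t=\infty$. Hence $w_t\to0$ and $F'(w_t)\to1$. \qed

\subsection{Proof of Theorem~\ref{thm:product}}\label{app:product}

We first locate the median $c$. Put $u=2\sqrt{n(\sigma^2+\Delta^2)/(n-2f)}$.

\begin{lemma}\label{lem:median}
Against any $(f,n)$-adversary, $|c-\mu|\le u$ with probability at least $1-e^{-N/12}$.
\end{lemma}
\begin{proof}
We have $\frac1n\sum_i\E(X_i-\mu)^2\le\sigma^2+\Delta^2$. So the expected number of values outside $[\mu-u,\mu+u]$ in the first $N$ rounds, before the attack, is at most $N(n-2f)/4$. These values are independent. By Chernoff's bound, the number is below $N(n-2f)/2$ except with probability $e^{-N(n-2f)/12}$. The attack adds at most $Nf$. Then fewer than half of the received values lie outside the interval, so every median lies inside it.
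\end{proof}

The next lemma is deterministic.

\begin{lemma}\label{lem:unique}
If $\theta,\theta'\in[-1,1]^n$ both satisfy the constraints \eqref{eq:test}, then $|\theta_i-\theta_i'|>\xi$ for at most $2k$ indices. Consequently,
\[
|\bar\theta-\bar\theta'|\le\xi+\big(\sd(\theta)+\sd(\theta')\big)\sqrt{\frac{2k}{n-2k}} .
\]
\end{lemma}
\begin{proof}
Let $J\subseteq[n]$ have $2k+1$ elements. For every $s$,
\[
\prod_{i\in J}(\theta_i'-\theta_i)=\prod_{i\in J}\big((Z_{i,s}-\theta_i)-(Z_{i,s}-\theta_i')\big).
\]
Expand the right side into $2^{2k+1}$ signed products. In each product, one of the vectors $\theta,\theta'$ occurs in at least $k+1$ factors. Keep $k+1$ of those factors, and call their index set $S$. Expand the other $k$ factors into $2^k$ monomials $\prod_{i\in S'}Z_{i,s}$ with $S'\subseteq J\setminus S$. Their coefficients do not depend on $s$ and have absolute value at most one. Averaging over $s$ and applying \eqref{eq:test} to each term gives
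\[
\prod_{i\in J}|\theta_i'-\theta_i|\le2^{3k+1}\zeta=\xi^{2k+1}.
\]
This proves the first claim.

Now choose a set $Q$ of $n-2k$ indices on which $|\theta_i-\theta_i'|\le\xi$. By the Cauchy--Schwarz inequality,
\[
\Big|\frac1{|Q|}\sum_{i\in Q}\theta_i-\bar\theta\Big|
=\frac1{|Q|}\Big|\sum_{i=1}^n\Big(\mathbf 1_{i\in Q}-\frac{|Q|}n\Big)(\theta_i-\bar\theta)\Big|
\le\sd(\theta)\sqrt{\frac{2k}{n-2k}} .
\]
The same holds for $\theta'$, and the two averages over $Q$ differ by at most $\xi$.
\end{proof}

Condition on the first $N$ rounds, and suppose that $|c-\mu|\le u$. Define
\[
\theta_i^*=\E\big[\clip_1((X_i-c)/M)\big].
\]
We show that $\theta^*$ passes with high probability.

Since $M\to\infty$, for $N\ge N_0$ we have $|\mu_i-c|\le u+\sqrt n\,\Delta\le M/2$. The inequality $(x-y)_+\le x^2/(4y)$, valid for $y>0$, gives
\begin{equation}\label{eq:clipbias}
|c+M\theta_i^*-\mu_i|\le\E\big(|X_i-\mu_i|-M/2\big)_+\le\sigma^2/M .
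\end{equation}
In particular, $M\sd(\theta^*)\le\Delta+\sigma^2/M$.

Fix $S,S'$ and a round $s$. Condition further on all earlier rounds and on the adversary's transcript in round $s$, which consists of its coins, the inspected indices, and their values. The adversary chooses each index using only values it has already seen. Hence the uninspected values are still independent and keep their original laws, while the received values at inspected indices are determined.

Since $|S|=k+1$, some $i\in S$ is uninspected. The factor $Z_{i,s}-\theta_i^*$ has conditional mean zero and is conditionally independent of all the other factors in \eqref{eq:test}. The summands in \eqref{eq:test} at $\theta^*$ are therefore martingale differences, bounded by $2^{k+1}$. By the Azuma--Hoeffding inequality, the constraint fails with probability at most
\[
2\exp\Big(-\frac{N\zeta^2}{2\cdot4^{k+1}}\Big)=2N^{-2}.
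\]
There are at most $3^n$ pairs $(S,S')$. Including Lemma~\ref{lem:median}, the total failure probability is at most $2\cdot3^nN^{-2}+e^{-N/12}\le3^{n+1}N^{-2}$ for $N\ge N_0$.

When $\theta^*$ passes, $\hat\mu$ differs from $c+M\bar\theta^*$ by at most half the range of $c+M\bar\theta$ over passing vectors. Lemma~\ref{lem:unique} and \eqref{eq:clipbias} yield
\[
|\hat\mu-\mu|\le\frac{\sigma^2}M+\frac{M\xi}2+\Big(\Delta+\frac{\sigma^2}M\Big)\sqrt{\frac{2k}{n-2k}}\le r_N,
\]
because $M\xi=1/M$. \qed

\subsection{Proof of Theorem~\ref{thm:tilt}}\label{app:tilt}

For a threshold $x$ and $a\ge1$, write $p_i=p_i(x)=\Pr(X_i>x)$ and
\[
W_S=\frac1N\sum_{s=1}^N(1+a)^{\#\{i\in S:\,X_{i,s}>x\}},\qquad \Pi_S=\prod_{i\in S}(1+ap_i).
\]
Independence of the workers gives $\E W_S=\Pi_S$. Both $W_S$ and $\Pi_S$ are at least one.

\begin{lemma}\label{lem:tilt}
If $|W_S-\Pi_S|\le D$ for all $S\subseteq[n]$, then
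\[
-2D\le\bar p-\hat p(x,a)\le4\epsilon\,\frac{\log(1+a)}a+\frac{\#\{i:p_i>1/a\}}n+2D .
\]
\end{lemma}
\begin{proof}
The attack changes each count by at most $f$. So the right side of \eqref{eq:tilt} lies between $(1+a)^{-2f}W_S$ and $W_S$.

Take $q_i=p_i+2D$. Since $1+ap_i\le2a$, we have $1+aq_i\ge(1+ap_i)(1+D)$. For nonempty $S$, the left side of \eqref{eq:tilt} is then at least $\Pi_S+D\ge W_S$. The constraint for the empty set always holds. Thus $q$ is feasible, which proves the first inequality.

Conversely, let $q$ be feasible, and put $S=\{i:q_i<p_i\le1/a\}$. The derivative of $z\mapsto\log(1+az)$ is at least $a/2$ on $[0,1/a]$. Hence
\[
\frac a2\sum_{i\in S}(p_i-q_i)\le\log\frac{\Pi_S}{\prod_{i\in S}(1+aq_i)}
\le2f\log(1+a)+\log\frac{\Pi_S}{W_S}\le2f\log(1+a)+D .
\]
An index outside $S$ has $p_i-q_i\le1$ if $p_i>1/a$, and $p_i-q_i\le0$ otherwise. Summing over $i$ proves the second inequality.
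\end{proof}

We next control $D$ uniformly. For $1\le m\le|S|$, let $X_{S,m}$ be the $m$th largest of $(X_i)_{i\in S}$. Then
\begin{equation}\label{eq:order}
(1+a)^{\#\{i\in S:\,X_i>x\}}=1+\sum_{m=1}^{|S|}a(1+a)^{m-1}\mathbf 1\{X_{S,m}>x\}.
\end{equation}
The empirical distribution function of $N$ iid values is uniformly within $z$ of the true one, except with probability $2e^{-2Nz^2}$ \citep{Massart}. Apply this with $z=N^{-1/4}$ to every $X_{S,m}$, and likewise for $-X$. For $N\ge N_0$, with probability at least $1-N^{-2}$, all these bounds and the conclusion of Lemma~\ref{lem:median} hold. We work on this event.

By \eqref{eq:order}, we may take $D=(1+n^2)^nN^{-1/4}$ for all $x$ and all $a\le n^2$. Below, $o(1)$ denotes nonnegative terms that depend only on $N,n,f,\sigma,\Delta$ and vanish as $N\to\infty$.

From $\tau^2=(\Delta^2/\epsilon+\sigma^2)/(1-2\epsilon)$ we obtain
\[
\sigma^2+\Delta^2\le\tau^2,\qquad\Delta^2\le\epsilon\tau^2,\qquad u\le2\tau .
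\]
Let $y\ge1$, $a=y^2$ and $x=c+2\tau(1+y)$, so that $x\ge\mu+2\tau y$. If $\mu_i\le\mu+\tau y$, Chebyshev's inequality gives $p_i\le1/y^2=1/a$. The fraction of the remaining workers is at most $\Delta^2/(\tau y)^2\le\epsilon/y^2$. We also have $\bar p\le1/(4y^2)$.

Define $I_\pm=\frac1n\sum_i\E\big(\pm(X_i-c)-4\tau\big)_+$, with $c$ held fixed. Then
\[
I_+=2\tau\int_1^\infty\bar p\big(c+2\tau(1+y)\big)\,dy .
\]
Apply Lemma~\ref{lem:tilt} for $y\le n$, and the bound on $\bar p$ for $y>n$. This gives
\[
-o(1)\le I_+-T_+\le2\epsilon\tau\int_1^\infty\frac{4\log(1+y^2)+1}{y^2}\,dy+\frac\tau{2n}+o(1)\le20.7\rho+o(1).
\]
Here we used $\int_1^\infty y^{-2}\log(1+y^2)\,dy=\log2+\pi/2$ and $\tau/n\le\epsilon\tau=\rho$. The same bounds hold for $I_--T_-$. Therefore $T_+-T_-$ is within $20.7\rho+o(1)$ of $I_+-I_-$.

Finally,
\[
\mu=c+\frac1n\sum_i\E\clip_{4\tau}(X_i-c)+I_+-I_- .
\]
The attack changes the empirical clipped mean by at most $8\tau\epsilon=8\rho$. Its sampling error is at most $8\tau N^{-1/4}$, by the bounds above for singletons $S$. Hence $|\hat\mu-\mu|\le28.7\rho+o(1)\le29\rho$ for $N\ge N_0$. \qed

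\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $r=\min\{b_k,29\rho\}$, so that $r_N\to r$. Let $L$ be the Lipschitz constant of $\nabla F$, and put $\mu^{(j)}=\vv_j^\top\nabla F(\x_j)$. The failure probabilities in Theorems~\ref{thm:product} and~\ref{thm:tilt} are summable. So, almost surely, for all large $j$,
\begin{equation}\label{eq:cert}
\mu^{(j)}-2r_{j+1}\le\hat\mu^{(j)}-r_{j+1}\le\mu^{(j)} .
\end{equation}
For such $j$, either $\alpha_j=0$ or $\alpha_j\le\mu^{(j)}$. Once $L\eta_j\le1$, it follows that
\begin{equation}\label{eq:descent}
F(\x_{j+1})\le F(\x_j)-\eta_j\alpha_j\mu^{(j)}+\tfrac L2\eta_j^2\alpha_j^2\le F(\x_j)-\tfrac12\eta_j\alpha_j^2 .
\end{equation}
Since $F$ is bounded below, $\sum_j\eta_j\alpha_j^2<\infty$ almost surely.

Fix $\delta\in(0,1)$ and define the events
\[
A_j=\{\|\nabla F(\x_j)\|\ge2r+3\delta\},\qquad E_j=A_j\cap\{\mu^{(j)}\ge2r+2\delta\}.
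\]
By \eqref{eq:cert}, $\alpha_j\ge\delta$ on $E_j$ for all large $j$. Thus $\sum_j\eta_j\mathbf 1_{E_j}<\infty$ almost surely.

On $A_j$, the event $E_j$ occurs whenever the cosine of the angle between $\vv_j$ and $\nabla F(\x_j)$ is at least $(2r+2\delta)/(2r+3\delta)<1$. Given the history before epoch $j$, this has probability at least a constant $\lambda'>0$. By L\'evy's extension of the Borel--Cantelli lemma, a series of uniformly bounded, nonnegative, adapted terms converges if and only if the series of their conditional expectations does, up to a null set. Hence
\[
\sum_j\eta_j\mathbf 1_{A_j}<\infty\qquad\text{almost surely.}
\]

As $\sum_j\eta_j=\infty$, the event $A_j$ fails infinitely often. For large $j$, let $j'\le j$ be the last index at which it fails. Step $l$ has length at most $\eta_l$, so
\[
\|\nabla F(\x_j)\|\le2r+3\delta+L\Big(\eta_{j'}+\sum_{l>j'}\eta_l\mathbf 1_{A_l}\Big).
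\]
The last term tends to zero, since $j'\to\infty$. Letting $\delta$ decrease to zero along a sequence completes the proof. \qed

\smallskip\noindent\textbf{Coercive losses.} Suppose instead that $F$ has compact sublevel sets and a locally Lipschitz gradient. We use expanding truncations \citep{Chen}. Keep a radius, initially one. Whenever an update would leave the ball of that radius around $\x_1$, return to $\x_1$ and increase the radius by one.

After a sufficiently late return, \eqref{eq:descent} holds with the Lipschitz constant of a ball containing the unit neighborhood of $\{F\le F(\x_1)\}$. It keeps the iterates in that sublevel set, so there are finitely many returns. The iterates are therefore bounded, and the proof above applies with a local Lipschitz constant.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to treat $d=1$, since a loss on $\R^d$ may depend on one coordinate only.

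Let $\nu^+,\nu^-$ be random vectors in $\R^n$, each with independent coordinates, such that $\frac1n\sum_i\E\nu_i^\pm=\pm g$. We call them \emph{confusable with half-gap $g$} if some $(f,k)$-attack on $\nu^+$ and some $(f,k)$-attack on $\nu^-$ produce the same law.

For a Lipschitz function $h$, the instance $(h,\pm)$ has $V_i(w)=h(w)+\nu_i^\pm$, with fresh noise and the corresponding attack in each round. Its loss satisfies $F'=h\pm g$. We call the instance \emph{admissible} if $F$ is bounded below. It satisfies Assumption~\ref{as:var} if every $\nu_i^\pm$ has variance at most $\sigma^2$ and $\sd(\E\nu^\pm)\le\Delta$.

For any server strategy, the law of $(w_t)$ is the same under $(h,+)$ and $(h,-)$. Taking $h(w)=w$ already gives the lower bound $g$. The next lemma doubles it.

\begin{lemma}\label{lem:explore}
Let $\nu^\pm$ be confusable with half-gap $g$, and let $0\le r<2g$. Suppose that a server achieves $\limsup_t|F'(w_t)|\le r$ almost surely on every admissible instance $(h,-)$. Then for every $H_0>0$ there is an admissible instance $(h,+)$ on which $\limsup_t|F'(w_t)|\ge H_0$ almost surely.
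\end{lemma}
\begin{proof}
Choose $0<\delta<2g-r$, $H=2(H_0+\delta)$ and $0<\gamma<\delta/H$. Let $\beta_l=1$ for integers $l\le0$, and let $\beta_1,\beta_2,\dots$ be iid Bernoulli$(\gamma)$. Let $\psi$ be the piecewise linear function with $\psi(l)=H\beta_l$ at the integers, and put $h=-g+\delta-\psi$.

In the instance $(h,+)$ we have $F'=\delta-\psi$. This is negative on $(-\infty,0]$. By the strong law of large numbers, $F(w)/w\to\delta-H\gamma>0$ as $w\to\infty$. So $(h,+)$ is admissible for almost every $\beta$.

We claim that $\sup_tw_t=\infty$ almost surely. Fix $\beta$ and an integer $R$, and let $h_R(w)=h(w)+(w-R)_+$. The instance $(h_R,-)$ is admissible, and it has $|F'|\ge2g-\delta>r$ on $(-\infty,R]$. The server must therefore leave this half-line almost surely. Until it does, its observations have the same law as under $(h,+)$. This proves the claim.

Now run the server on $(h,+)$ with $\beta$ random. When $w_t$ is broadcast, reveal all $\beta_l$ with $l\le\lceil w_t\rceil$, which determine $h(w_t)$. At a stopping time, let $J\ge0$ be the largest index whose value is known. The values $\beta_l$ with $l>J$ are still iid Bernoulli$(\gamma)$.

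Let $t'$ be the first later time with $w_{t'}>J+1$, which is finite by the claim. Let $l^*\ge J+1$ be an integer nearest to $w_{t'}$. Before $w_{t'}$ is chosen, the only new value that can have been revealed is $\beta_{J+1}$. Hence $\beta_{J+1}=\beta_{l^*}=1$ has conditional probability at least $\gamma^2$. On this event $\psi(w_{t'})\ge H/2$, so $|F'(w_{t'})|\ge H_0$.

Repeat the argument from time $t'$. By the conditional Borel--Cantelli lemma, $|F'(w_t)|\ge H_0$ infinitely often, almost surely. Fubini's theorem provides a fixed admissible $\beta$ for which this holds almost surely.
\end{proof}

Thus any confusable pair that satisfies Assumption~\ref{as:var} gives $R^\star\ge2g$. We build such pairs with the following coupling.

\begin{lemma}\label{lem:couple}
Let $m\ge f$ and $0\le a\le\sigma f/\sqrt{(m+2)^2-f^2}$. There are laws $P_+,P_-$ with means $\pm a$ and variance $\sigma^2$ such that $P_+^{\otimes m}$ and $P_-^{\otimes m}$ can be coupled to differ in at most $f$ coordinates almost surely.
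\end{lemma}
\begin{proof}
The case $a=0$ is trivial. Otherwise let $B=\sqrt{\sigma^2+a^2}$, $p=(1+a/B)/2$ and $q=1-p$. Let $P_+$ put mass $p$ on $B$ and mass $q$ on $-B$, and let $P_-$ be its reflection. The hypothesis says that $a/B\le f/(m+2)$, that is,
\[
\frac pq\le\frac{m+f+2}{m-f+2}.
\]

Let $K\sim\Bin(m,p)$, $K'\sim\Bin(m,q)$ and $z=(m+f)/2$. The laws of $K$ and $f+K'$ are reflections of each other about $z$. For an integer $l=z+x\le m$ with $x\ge0$,
\[
\frac{\Pr(K=l)}{\Pr(f+K'=l)}=\Big(\frac pq\Big)^{2x}\prod_{i=0}^{f-1}\frac{z-i-x}{z-i+x}
\le\exp\Big(2x\Big[\log\frac pq-\sum_{i=0}^{f-1}\frac1{z-i}\Big]\Big)\le1 .
\]
We used $\log\frac{y-x}{y+x}\le-2x/y$ for $0\le x<y$, together with
\[
\sum_{i=0}^{f-1}\frac1{z-i}\ge\log\frac{z+1}{z-f+1}=\log\frac{m+f+2}{m-f+2}.
\]
Also $\Pr(K=l)=0$ for $l>m$. So the mass function of $K$ is at most that of $f+K'$ to the right of $z$, and by reflection it is at least that of $f+K'$ to the left. Hence $K$ is stochastically dominated by $f+K'$.

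Since $q\le p$, the variable $K'$ is stochastically dominated by $K$. The quantile coupling therefore has $0\le K-K'\le f$. Order the $m$ coordinates uniformly at random. Put $B$ in the first $K$ positions of one vector and in the first $K'$ positions of the other, and put $-B$ elsewhere. This is the required coupling.
\end{proof}

Take disjoint sets $G_1,G_2\subseteq[n]$ of size at most $m$, where $f\le m\le k$. Let $\nu_i^\pm\sim P_\pm$ on $G_1\cup G_2$, and let $\nu_i^\pm=0$ elsewhere. Under $\nu^+$, the adversary inspects $G_2$ and converts it to law $P_-^{\otimes G_2}$ by sampling from the coupling, restricted to $|G_2|$ coordinates. Under $\nu^-$, it converts $G_1$ to law $P_+^{\otimes G_1}$. Both attacks produce $P_+^{\otimes G_1}\otimes P_-^{\otimes G_2}$, with zeros elsewhere. So the pair is confusable.

If $|G_1|=|G_2|=m<n/2$, then $g=2ma/n$ and $\sd(\E\nu^\pm)=a\sqrt{2m(n-2m)}/n$. In this case the heterogeneity bound is equivalent to $g\le b_m$. Write $\rho_0^2=\sigma^2f^2/(n(n-2f))$. We use three pairs.

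\smallskip\noindent\emph{Noiseless pair.} Take $|G_1|=|G_2|=f$, and replace $P_\pm$ by point masses at $\pm a$. The adversary overwrites a whole group, so any $a$ is allowed. This gives $g=b_f$.

\smallskip\noindent\emph{Noisy pair for $k<n/2$.} Take $|G_1|=|G_2|=m=k$ and the largest permitted $a$. Then
\[
g=\min\Big\{b_k,\ \frac{2k}n\cdot\frac{\sigma f}{\sqrt{(k+f+2)(k-f+2)}}\Big\}.
\]
We have $k+f+2\le4k$. Since $n\ge2k+1$, we also have
\[
k-f+2\le2(2k+1-2f)\le2(2k+1)\frac{n-2f}n\le6k\,\frac{n-2f}n .
\]
Hence $g\ge\min\{b_k,\rho_0/\sqrt6\}$.

\smallskip\noindent\emph{Noisy pair for $k\ge n/2$.} Let $G_1,G_2$ partition $[n]$ with sizes $m=\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. The workers are then iid and $g=a$. Since $m+f+2\le n+2\le2n$ and $m-f+2\le3(n-2f)$, we can take $g\ge\rho_0/\sqrt6$.

\smallskip
In all cases, Lemma~\ref{lem:explore} gives $R^\star\ge2\max\{b_f,\min\{b_k,\rho_0/\sqrt6\}\}$. Finally,
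\[
\rho^2=\tfrac12b_f^2+\rho_0^2\le9\max\{b_f^2,\rho_0^2/6\},
\]
so $\max\{b_f,\min\{b_k,\rho_0/\sqrt6\}\}\ge\min\{b_k,\rho/3\}$. This completes the proof. \qed

\begin{remark}
Some prior knowledge of the heterogeneity is necessary. Let $\nu_i^-=-g$ for all $i$, and let $\nu^+$ agree with $\nu^-$ except that $\nu_1^+=(2n-1)g$. This pair is confusable, and $g>0$ can be arbitrarily small. By Lemma~\ref{lem:explore}, a server that converges on all noiseless homogeneous instances has an arbitrarily large $\limsup_t|F'(w_t)|$ on instances with arbitrarily small heterogeneity.
\end{remark}

\end{document}
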